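# The Sweet Spot of Width in Deep Gaussian Processes: A Learning Curve Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

How wide should a Deep Gaussian Process (Deep GP) be? Pleiss and Cunningham proved that these models collapse to shallow Gaussian processes as width grows. Since one nonparametric unit is already a universal approximator, they argued that little is gained beyond width 1 or 2. We determine how far this conclusion can be pushed. We take the two-layer architecture of their experiments, with fixed hyperparameters, and a Matérn target of smoothness $s<1+D/2$ in dimension $D\ge2$. For $N$ observations and every width $H$, we prove upper and lower bounds on the test error of the exact posterior that match up to logarithms. A sweet spot exists, but *it moves to infinity as a power of $N$*. Every bounded width learns at a logarithmic rate at best, and so does every width above $N^2$. The best squared error is $N^{-2s/(2s+D+1)}$, attained for $N^{(D-1)/(2s+D+1)}\le H\le N^{(2s+D)/(2s+D+1)}$. Test log likelihood and kernel fit obey the same law. At every width, the posterior is overconfident by a power of $N$.

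## 1 Introduction

Widening a neural network gives it more basis functions and also makes its prior more Gaussian. Pleiss and Cunningham [1] proposed Deep GP [2] as a way to separate these two effects. A Deep GP unit carries infinitely many basis functions, so capacity appears to be unlimited at any width. What remains is the drift towards a shallow Gaussian process (**GP**), whose kernel cannot adapt to data. They proved this collapse and found experimentally that widths 1 and 2 often perform best.

Their analysis holds the dataset fixed while width grows. It therefore does not say at what width adaptation is lost, or how much accuracy is lost with it. Universality, likewise, does not say how quickly a narrow model learns. This leaves a quantitative question: *for a given amount of data, how does the error of the exact posterior depend on width?*

We answer this question for the main architecture of [1]. The posterior resolves the target up to a frequency $\omega$, the smallest of three explicit quantities, and its squared error is $\omega^{-2s}$ (Thm. 1). The error first falls with width, then stays flat, then rises until $H\approx N^2$. Thus the harm from large width can be strengthened to an exact polynomial law. The suggestion that small width suffices cannot be made into a theorem: *on the scale of powers of $N$, every bounded width is as bad as infinite width*.

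The proof has two parts. We first find the error of the predictor built on one hidden layer drawn from the posterior (Thm. 2). The posterior mean mixes infinitely many such predictors, so it is not itself a width-$H$ function and could in principle do much better. We rule this out by showing that the components of the mixture nearly coincide (Thm. 3).

## 2 Setup

### 2.1 Related Work

**Effects of width.** Besides [1], Aitchison [3] and Agrawal et al. [4] identify flexibility that finite layers have and infinite layers lack. Papagiannouli et al. [5] describe kernel adaptation through large deviations on a fixed input set. Rubin et al. [6] use heuristic scaling arguments for Bayesian networks, balancing the cost of specializing $m$ neurons against a readout cost proportional to $H/m$. The same balance drives our wide regime, where we prove it in both directions.

**Rates for GP and Deep GP.** Upper bounds are known for Deep GP with model selection priors, lengthscale priors or regularity constraints [7, 8, 9]. The lower bounds of [10, 11] concern shallow GP. RBF priors learn finitely smooth functions at logarithmic rates [12] unless they are rescaled [13]. In our model, the hidden layer has to supply the rescaling. Our way of excluding sets of small prior mass is standard and follows Castillo [14]. Overconfidence is known for oversmoothed GP [15, 16]. We know of no published bound that locates the best width for the model of [1].

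**Sums of univariate functions.** Maiorov [17] proved that $H$ ridge functions approximate $s$-smooth functions at the rate $H^{-s/(D-1)}$. Geuchen et al. [18] extend this result, including to $L^1$. We borrow their strategy of projecting to low frequencies and counting. Our inner functions are nonlinear and are chosen using the data. Qualitative obstructions for fixed smooth inner functions go back to Vitushkin and Henkin [19]. Lemma 1 adapts the classical reduction of period integrals by division by the gradient [20, 21].

### 2.2 A Learning Curve Perspective on Width

Let $\Omega=[0,1]^D$ with $D\ge2$, and let $\kappa(z)=e^{-z^2/2}$. We use the "RBF + additive RBF" model of [1], with all hyperparameters equal to one:

$$
f=\frac1{\sqrt H}\sum_{i=1}^H g_i\circ h_i,\qquad h_i\sim\mathcal{GP}\big[0,\kappa(|x-x'|)\big],\qquad g_i\sim\mathcal{GP}\big[0,\kappa(z-z')\big]. \tag{1}
$$

All components are independent. Given the hidden layer $\mathbf h=(h_1,\dots,h_H)$, the function $f$ is a GP with kernel
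$$K_{\mathbf h}(x,x')=\frac1H\sum_i\kappa\big(h_i(x)-h_i(x')\big).$$
The prior covariance $\mathbb E K_{\mathbf h}$ does not depend on $H$, so the models we compare are moment-matched.

The target is a periodic Matérn process of smoothness $s$, where $0<s<1+D/2$:

$$
f_0=\sum_{k\in\mathbb Z^D}\tau_k\theta_ke_k,\qquad \tau_k^2=(1+|k|^2)^{-s-D/2},\qquad e_k(x)=\operatorname{cas}(2\pi k\cdot x). \tag{2}
$$

Here $\operatorname{cas}=\cos+\sin$, and the $\theta_k$ are i.i.d. standard normal. We observe $y_j=f_0(x_j)+\varepsilon_j$ for $j\le N$, with i.i.d. uniform inputs and i.i.d. standard normal noise. Inference uses the prior (1) and the correct likelihood. We write $\hat f_{\mathbf h}$ for the posterior mean given $\mathbf h$, and $\bar f$ for the overall posterior mean.

The notation $a\lesssim b$ means $a\le(\log N)^Cb$ for $N\ge N_0$, where $C$ and $N_0$ depend only on $D$ and $s$. In particular, **all bounds are uniform in $H$**. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

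A learning curve depends on how much a unit contributes at a finite resolution. There are about $n^D$ polynomials of degree $n$. The next lemma says that a unit with a polynomial inner function reaches only about $n$ of these directions, whatever its outer function.

**Lemma 1.** *Let $p$ be a real polynomial on $\mathbb R^D$ of degree at most $d$, where $d\ge2$. As $g$ ranges over all continuous functions, the vectors $\big(\int_\Omega g(p(x))\,x^\alpha\,dx\big)_{|\alpha|\le n}$ span a space of dimension at most $(n+1)(d+1)^D$.*

*Proof.* By the Weierstrass theorem, it suffices to bound the rank of the matrix $\big(\int_\Omega p^jx^\alpha\big)_{j\ge0,\,|\alpha|\le n}$. Its minors are polynomials in the coefficients of $p$. It therefore suffices to treat all $p$ in some neighborhood of $p_\circ=\sum_bx_b^d$.

Consider a face $F$ of the cube, including $\Omega$ itself and the vertices. Call a monomial in the free coordinates of $F$ *reduced* if each exponent is at most $d-2$. For $p=p_\circ$, every polynomial $q$ on $F$ of degree at most $n'\le n$ can be written as
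$$q=r+\sum_{b\text{ free}}q_b\,\partial_bp,\qquad \deg q_b\le n'-d+1,$$
where $r$ is a combination of reduced monomials of degree at most $n'$. This says that finitely many linear maps, each depending continuously on $p$, are surjective. It thus remains true near $p_\circ$.

Let $I^F_q(\xi)=\int_Fe^{\xi p}q$, with evaluation in place of integration at a vertex. Integration by parts gives
$$\xi\, I^F_{q_b\partial_bp}=I^{F\cap\{x_b=1\}}_{q_b}-I^{F\cap\{x_b=0\}}_{q_b}-I^F_{\partial_bq_b}.$$
By induction on $n'$, each $I_q^F$ lies in the span of the functions $\xi^{-j}I^{F'}_{r}$, where $0\le j\le n'$ and $r$ is a reduced monomial on a face $F'$. The number of pairs $(F',r)$ is $\sum_k\binom Dk2^{D-k}(d-1)^k=(d+1)^D$. Finally, $I^\Omega_q(\xi)=\sum_j\frac{\xi^j}{j!}\int_\Omega p^jq$, so the map $q\mapsto I_q^\Omega$ has the same rank as our matrix. ∎

## 3 The Best Width Grows as a Power of the Sample Size

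Put $\gamma=1/(2s+D+1)$, and define the *resolution*

$$
\omega=\max\Big\{1,\ \min\Big\{H^{\frac1{D-1}},\ N^{\gamma},\ \big(N^2/H\big)^{\frac1{2s+D+2}}\Big\}\Big\}. \tag{3}
$$

Let $(x^*,y^*)$ be a fresh observation. Expectations are over the target, the data and any posterior draws.

**Theorem 1.** *For every width $H\ge1$, the test squared error and the deficit in test log likelihood satisfy*
$$
\mathbb E\|\bar f-f_0\|_2^2\approx\omega^{-2s},\qquad \mathbb E\log\frac{\mathcal N(y^*;f_0(x^*),1)}{p(y^*\mid x^*,\mathrm{data})}\approx\omega^{-2s}.
$$

(See Appx. E for the proof.) The theorem divides widths into four regimes.

| Width | Error, up to logarithms | Effect of widening |
|---|---|---|
| $H\le N^{(D-1)\gamma}$ | $H^{-2s/(D-1)}$ | helps |
| $N^{(D-1)\gamma}\le H\le N^{(2s+D)\gamma}$ | $N^{-2s/(2s+D+1)}$ | none |
| $N^{(2s+D)\gamma}\le H\le N^2$ | $(H/N^2)^{2s/(2s+D+2)}$ | harms |
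| $H\ge N^2$ | $1$ | none |

In particular, any width that minimizes either loss satisfies $N^{(D-1)\gamma}\lesssim H\lesssim N^{(2s+D)\gamma}$.

Even the best width falls short of the rate $N^{-2s/(2s+D)}$, which a truncated Fourier series estimator attains. *The best Deep GP in this family learns as though the inputs had one extra dimension.*

**Example.** For $D=2$ and $s=1/2$, the error is $\max\{H^{-1},N^{-1/4},(H/N^2)^{1/5}\}$ whenever $H\le N^2$, up to logarithms. The sweet spot is $N^{1/4}\le H\le N^{3/4}$. Widths 1 and 2 have error at least $(\log N)^{-C}$, and are eventually beaten even by width $N^{1.99}$.

## 4 Narrow and Wide Posteriors Fail to Adapt for Different Reasons

Following [1], we measure the *kernel fit* of a hidden layer by $\log p(y\mid\mathbf h)$. We compare it with $\log p_0$, where $p_0=p(y\mid f_0)$.

**Theorem 2.** *Let $\mathbf h$ be drawn from the posterior. For every $A>0$, with probability $1-O(N^{-A})$ uniformly in $H$,*
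$$
\omega^{-s}\lesssim\|\hat f_{\mathbf h}-f_0\|_1\le\|\hat f_{\mathbf h}-f_0\|_2\lesssim\omega^{-s},\qquad \log\frac{p_0}{p(y\mid\mathbf h)}\approx N\omega^{-2s}.
$$

(See Appx. D for the proof.) The following informal accounting explains the three terms of (3).

**Resolution requires many steep units.** The outer functions have unit lengthscale, so a unit can oscillate at frequency $\lambda$ only if its inner function has slope about $\lambda$. Each such unit costs $\lambda^2$ in log prior probability. By Lemma 1 it covers about $\lambda$ of the $\lambda^D$ modes at that frequency. We therefore need $m\ge\lambda^{D-1}$ steep units, which is possible only if $\lambda\le H^{1/(D-1)}$.

**Width dilutes the steep units.** Together they carry only a fraction $m/H$ of the prior variance. The total cost of fitting frequency $\lambda$ is about

$$
m\lambda^2+\frac Hm\lambda^{D-2s}, \tag{4}
$$

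and the gain in log likelihood is $N\lambda^{-2s}$. Since $m\ge\lambda^{D-1}$, the cost is at least $\lambda^{D+1}$, which gives the second term of (3). It is also at least $\sqrt H\lambda^{1+D/2-s}$ for every $m$, which gives the third.

## 5 Mixing over Hidden Layers Does Not Help: A Variance Analysis

The posterior mean is a mixture of functions from different reproducing kernel Hilbert spaces (RKHS) [1]. A lower bound for each component need not hold for their average. The next result closes this gap.

**Theorem 3.** *Let $(\mathbf h,f)$ be drawn from the posterior. Then*
$$\mathbb E\|\hat f_{\mathbf h}-\bar f\|_1+\mathbb E\|f-\bar f\|_1\lesssim N^{-\gamma/4}\omega^{-s}.$$
*Consequently, for any fixed credible level in $(0,1)$, the smallest $L^1$ credible ball centered at $\bar f$ contains $f_0$ with probability tending to zero, uniformly in $H$.*

(See Appx. E for the proof.) Steep units are expensive relative to the number of parameters they supply. The posterior therefore has few degrees of freedom, and Stein's identity [22] turns this into a bound on its variance.

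## 6 Discussion

Two messages of [1] survive in sharp form. A sweet spot exists among moment-matched models, and sufficiently large width removes every polynomial gain from adaptation. The message that nonparametric units decouple capacity from width does not survive at finite sample sizes. In this model, sufficient capacity requires $H\gtrsim N^{(D-1)\gamma}$.

Our results contradict neither the theorems nor the experiments of [1]. Those experiments use $N\le1000$ and tune the hyperparameters, whereas ours are asymptotic statements with fixed hyperparameters and unoptimized logarithms. We do not treat deeper models or rough first-layer kernels. For $s\ge1+D/2$, all three theorems hold when $H\le N^{(2D+2)\gamma}$ (Appx. F), so the best width still grows polynomially. We leave larger widths open in that case.

## Appendix A. Conventions and Standard Facts

Put $\ell=\log N$ and $d=\lceil\ell^2\rceil$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$, uniformly in $H$. "W.h.p." means outside an event of negligible probability. The symbol $\eta$ denotes $N^{-A}$ for an arbitrary fixed $A\ge1$, and the exponents hidden in $\lesssim$ may depend on $A$.

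We write $\Pi$ for the prior, $|v|_X^2=\sum_jv(x_j)^2$ and $(\varepsilon,v)_X=\sum_j\varepsilon_jv(x_j)$. The logarithm of the covering number of $V$ at radius $t$ is $\operatorname{Ent}_\infty(V,t)$ in the supremum norm, and $\operatorname{Ent}_2(V,t)$ in the $L^2$ or Euclidean norm. A ball of radius $r$ in an $n$-dimensional normed space has entropy at most $n\log(1+2r/t)$.

**Gaussian facts** [23]. Let $Z$ be a standard Gaussian vector.

- A 1-Lipschitz function of $Z$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2}$.
- (Sudakov) $\operatorname{Ent}_2(V,t)\le Ct^{-2}\big(\mathbb E\sup_{v\in V}\langle Z,v\rangle\big)^2$.
- (Fernique) The squared norm of a Gaussian element of a separable Banach space has a finite exponential moment of some positive order. Since $f_0$ has continuous paths, $\|f_0\|_\infty\le\ell$ w.h.p.
- A nonnegative Gaussian quadratic form $Q$ satisfies $\mathbb Ee^{Q/(4\mathbb EQ)}\le\sqrt2$. Hence $Q\le\ell^2\,\mathbb EQ$ w.h.p.

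**Optimistic rates** ([24, Thm. 1], for squared loss). Fix a function $u$ and a class $V$ with $(v-u)^2\le b_0$ for all $v\in V$. Let
$$\mathfrak R=\sup_{x_1,\dots,x_N}\mathbb E\sup_{v\in V}\frac1N\Big|\sum_j\sigma_jv(x_j)\Big|,$$
where the $\sigma_j$ are independent random signs. For $t\ge1$, with probability at least $1-e^{-t}$, every $v\in V$ satisfies
$$\|v-u\|_2^2\le 2|v-u|_X^2/N+C\big(\ell^3\mathfrak R^2+b_0t/N\big).$$

**RKHS facts.** Let $\|\cdot\|_\kappa$ and $\|\cdot\|_{\mathbf h}$ be the RKHS norms of $\kappa$ and $K_{\mathbf h}$. If $\|g\|_\kappa\le1$, the spectral representation shows that $g$ is entire, that $|g(z)|\le e^{(\operatorname{Im}z)^2}$, and that $g$ is 1-Lipschitz on $\mathbb R$. Moreover,
$$\|f\|_{\mathbf h}^2=\min\Big\{\sum_i\|g_i\|_\kappa^2:\ f=H^{-1/2}\sum_ig_i\circ h_i\Big\}.$$
By Cauchy–Schwarz, any $f$ with $\|f\|_{\mathbf h}\le T$ can thus be written as

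$$
f=\sum_ic_i\,g_i\circ h_i,\qquad \|g_i\|_\kappa\le1,\quad c_i\ge0,\quad \sum_{i\in I}c_i\le T\sqrt{|I|/H}\ \text{ for all } I. \tag{5}
$$

The conditional mean $\hat f_{\mathbf h}$ minimizes $\sum_j(y_j-f(x_j))^2+\|f\|_{\mathbf h}^2$. Writing $\mathbf K_{\mathbf h}$ for the Gram matrix, the Gaussian marginal likelihood formula reads

$$
2\log\frac{p_0}{p(y\mid\mathbf h)}=\log\det(I+\mathbf K_{\mathbf h})+\min_f\Big\{|f-f_0|_X^2+\|f\|_{\mathbf h}^2-2(\varepsilon,f-f_0)_X\Big\}, \tag{6}
$$

with the minimum attained at $\hat f_{\mathbf h}$.

We have $\|\hat f_{\mathbf h}\|_\infty\le\|\hat f_{\mathbf h}\|_{\mathbf h}\le|y|$, and the posterior variance given $\mathbf h$ is at most one. The errors averaged in Appx. E therefore have second moments at most $N^C$, uniformly in $H$. Events of negligible probability contribute negligibly to their expectations.

## Appendix B. What a Hidden Layer Can Express

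### B.1 The prior cost of slope

An inner function has the expansion $h=\sum_\alpha\zeta_\alpha\phi_\alpha$, where the $\zeta_\alpha$ are i.i.d. standard normal and $\phi_\alpha(z)=e^{-\sum_bz_b^2/2}z^\alpha/\sqrt{\alpha!}$. For an entire function $h$ that is real on $\mathbb R^D$, define its *slope*
$$S(h)=\sup\{|h(z)|:z\in\mathbb C^D,\ |z|_\infty\le4\}.$$
Cauchy's estimate gives $|\partial_bh|\le S(h)$ on $|z|_\infty\le3$. Since $S(\phi_\alpha)\le C4^{|\alpha|}/\sqrt{\alpha!}$, the sum $\sum_\alpha S(\phi_\alpha)$ is finite and $\sum_{|\alpha|>d}|\alpha|S(\phi_\alpha)$ is negligible.

By Fernique's theorem, $\mathbb Ee^{2c_0S^2}\le C_0$ for some $c_0,C_0>0$. Define the negligible number $\delta>0$ by $\delta^2=C_0e^{-c_0\ell^2}$. Then
$$\Pi(S>\ell)\le\delta^2,\qquad \mathbb E\exp\big(c_0S^2\mathbf 1\{S>\ell\}\big)\le1+\delta^2.$$

For $\ell^2\le B\le N^2$, let $\mathcal G(B)$ be the set of hidden layers that, after discarding at most $\delta H$ units, satisfy $\sum_iS(h_i)^2\mathbf 1\{S(h_i)>\ell\}\le B$. Every retained unit has slope at most $N$.

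**Lemma 2.**

(a) *$\Pi(\mathcal G(B)^c)\le e^{1-c_0B}$.*

(b) *If $1\le\lambda\le N$ and $|a|_\infty\le1$, then $-\log\Pi\big(S(h-\lambda a\cdot z)\le N^{-2}\big)\lesssim\lambda^2$.*

*Proof.* (a) Let $W=\sum_{i\le H}S(h_i)^2\mathbf 1\{S(h_i)>\ell\}$, so that $\mathbb Ee^{c_0W}\le e^{\delta^2H}$. By Markov's inequality, $W\le B\max(1,\delta^2H)$ except with probability $e^{1-c_0B}$. On this event, if $\delta^2H\le1$, we discard nothing. Otherwise at most $B\delta^2H\le\delta H$ units have slope above $\ell$, and we discard them all.

(b) Expanding $z_be^{\sum_jz_j^2/2}$ and using $\sqrt{(2n)!}\le2^nn!$ gives $\lambda a\cdot z=\sum_\alpha\beta_\alpha\phi_\alpha$ with $|\beta_\alpha|\le D\lambda\sqrt{|\alpha|}$. The event that $|\zeta_\alpha-\beta_\alpha|\le N^{-3}$ for all $|\alpha|\le d$ has probability at least $\exp(-\ell^C\lambda^2)$. On it, these terms contribute $O(N^{-3})$ to the slope of the difference. The remaining terms are independent of this event and have negligible expected slope. ∎

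### B.2 One unit

Let $\mathcal D_\lambda=\{g\circ h:\|g\|_\kappa\le1,\ S(h)\le\lambda\}$. For an integer $\Lambda\ge1$ with $M=(2\Lambda+1)^D\le N$, let $P$ be the orthogonal projection onto $\operatorname{span}\{e_k:|k|_\infty\le\Lambda\}$.

**Lemma 3.** *The following hold uniformly in $1\le\lambda\le N$ and in $\Lambda$.*

(a) *Every $v\in\mathcal D_\lambda$ is within negligible uniform distance of a polynomial of degree at most $\lambda d$ in each variable.*

(b) *$\operatorname{Ent}_\infty(\mathcal D_\lambda,\eta)\lesssim\lambda$.*

(c) *$\operatorname{Ent}_2(P\mathcal D_N,\eta)\lesssim\Lambda$.*

(d) *Let $L:C(\Omega)\to\mathbb R^n$ be linear, with $n\le N$ and $|Lv|\le\|v\|_{L^2(\mu)}$ for a probability measure $\mu$. Then $\mathbb E\sup_{v\in\mathcal D_N}|\langle Z,Lv\rangle|\lesssim1$.*

*Proof.* (a) Take the product of Bernstein ellipses around $[0,1]$ with parameter $1+c/\lambda$. For small $c$, the gradient bound gives $|\operatorname{Im}h|\le1$ there, so $|g\circ h|\le e$. The tensor Chebyshev coefficients of $g\circ h$ are therefore at most $C(1+c/\lambda)^{-|\alpha|}$. Truncation at degree $\lambda d$ leaves an error at most $C\lambda^De^{-c'd}$.

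For the other parts, note that if $S(h)\le N$, then $h$ is within $N4^{-d}$ of its Taylor polynomial of degree $d$ on $\Omega$. Hence there is a set $\mathcal P$ of polynomials of degree at most $d$, with $\log|\mathcal P|\lesssim1$, that approximates every such $h$ to within $\eta/4$. Because $g$ is 1-Lipschitz, replacing $h$ by $p\in\mathcal P$ changes $g\circ h$ by at most $\eta/4$.

(b) It remains to cover the functions $g$ on $[-\lambda-1,\lambda+1]$. On each unit interval, $g$ is within $C2^{-d}$ of a polynomial of degree $d$. Each interval therefore costs entropy $\lesssim1$.

(c) Let $q_k$ be the Taylor polynomial of $e_k$ of degree $n=\Lambda d$. For $|k|_\infty\le\Lambda$, its error on $\Omega$ is at most $2(2\pi D\Lambda)^{n+1}/(n+1)!$, which is negligible. By Lemma 1, for each $p\in\mathcal P$, the vectors $\big(\int g(p)q_k\big)_k$ lie in a subspace of dimension at most $(n+1)(d+1)^D\lesssim\Lambda$. They have norm at most 2 and are negligibly far from the coefficient vectors of $P(g\circ p)$. Cover each of these $|\mathcal P|$ balls.

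(d) For $p\in\mathcal P$, let $Y_p=\sup_{\|g\|_\kappa\le1}|\langle Z,L(g\circ p)\rangle|$, which is 1-Lipschitz in $Z$. If $(\psi_j)$ is an orthonormal basis of the RKHS of $\kappa$, then
$$\mathbb EY_p^2=\sum_j|L(\psi_j\circ p)|^2\le\int\sum_j\psi_j(p(x))^2\,d\mu=1.$$
Gaussian concentration gives $\mathbb E\max_pY_p\le C(1+\sqrt{\log|\mathcal P|})$. Passing from $\mathcal P$ to all $h$ adds at most $\eta\sqrt N$. ∎

### B.3 A whole layer

Define the deterministic class
$$\mathcal F(B,T)=\{f:\|f\|_{\mathbf h}\le T\text{ for some }\mathbf h\in\mathcal G(B)\},$$
and put $R=B^{D/(D+1)}$.

**Lemma 4.**

(a) *$\operatorname{Ent}_\infty(\mathcal F(B,N),\eta)\lesssim R$.*

(b) *Let $\mathbf h\in\mathcal G(B)$, and let $\mu$ be a probability measure on $\Omega$. The eigenvalues $\rho_j$ of $K_{\mathbf h}$ on $L^2(\mu)$ satisfy $\sum_j\min(1,N\rho_j)\lesssim R$. In particular, $\log\det(I+\mathbf K_{\mathbf h})\lesssim R$.*

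(c) *Uniformly in $\Lambda$, $\ell\le\lambda\le N$ and $t\ge1/N$,*
$$\operatorname{Ent}_2\big(P\mathcal F(B,\sqrt B),t\big)\lesssim\lambda^D+\min\Big\{H\Lambda,\ \frac{B\Lambda}{\lambda^2},\ \frac{B^2}{H\lambda^2t^2}\Big\}.$$

*Proof.* Fix $\ell\le\lambda\le N$ and split the sum (5) into three parts.

- The discarded units contribute at most $N\sqrt\delta$, which is negligible.
- By Lemma 3(a), the retained units of slope at most $\lambda$ sum to a polynomial of degree at most $\lambda d$ in each variable, up to a negligible error. This polynomial is bounded by $2N$, so this part has entropy $\lesssim\lambda^D$.
- The remaining *steep* units form a set $I$ with $|I|\le m:=\min(H,B/\lambda^2)$ and $\sum_{i\in I}S(h_i)\le B/\lambda$.

(a) Record $|I|$ and the integers $\lceil S(h_i)\rceil$ for $i\in I$. Then record each $c_i$ and each $g_i\circ h_i$ to accuracy $\eta/N^3$. By Lemma 3(b), the total entropy is $\lesssim\lambda^D+B/\lambda$. Take $\lambda=\ell B^{1/(D+1)}$.

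(b) The unit ball of $\|\cdot\|_{\mathbf h}$ is an ellipsoid in $L^2(\mu)$ with semi-axes $\sqrt{\rho_j}$. If $n$ of these are at least $2\eta$, then covering it at radius $\eta$ takes at least $2^n$ balls. By (a), the number of eigenvalues above $4\eta^2$ is therefore $\lesssim R$.

Next, the slope bound on retained units gives
$$\|K_{\mathbf h}(\cdot,x)-K_{\mathbf h}(\cdot,x')\|_{\mathbf h}^2\le DN^2|x-x'|^2+2\delta.$$
Hence every $K_{\mathbf h}(\cdot,x)$ is within squared distance $1/N$ of the span of the kernel sections on a grid of $N^{2D}$ points. The eigenvalues after the first $N^{2D}$ thus sum to at most $1/N$. With $\eta=N^{-D-1}$, the other eigenvalues below $4\eta^2$ sum to at most $4/N^2$. This proves the first claim. For the second, take the empirical measure and use $\rho_j\le1$.

(c) Recording each $c_i$ and $P(g_i\circ h_i)$ for $i\in I$ costs $\lesssim1+m\Lambda$, by Lemma 3(c). Alternatively, the steep part lies in $\sqrt{Bm/H}\operatorname{conv}(\mathcal D_N)$. By Lemma 3(d) and Sudakov's inequality, the projection of this set has entropy $\lesssim Bm/(Ht^2)$ at radius $t/2$. ∎

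### B.4 From training inputs to test inputs

**Lemma 5.** *Fix $B$. W.h.p., the following hold for all $\mathbf h\in\mathcal G(B)$, all $f$ with $\|f\|_{\mathbf h}\le N$, all $f'\in\mathcal F(B,N)$ and both $u\in\{0,f_0\}$.*

(a) $|(\varepsilon,f-f_0)_X|\lesssim\sqrt R\,\big(|f-f_0|_X+1\big)$.

(b) $N\|f-u\|_2^2\lesssim|f-u|_X^2+\|f\|_{\mathbf h}^2+1$.

(c) $N\int\min\{1,(f-f')^2\}\lesssim|f-f'|_X^2+R$.

*Proof.* Take a uniform $N^{-2}$-net of $\mathcal F(B,N)$ from Lemma 4(a).

(a) Condition on the inputs and on $f_0$, and apply the Gaussian tail bound to every element of the net. Leaving the net costs at most $|\varepsilon|N^{-3/2}$, which is at most 1 w.h.p.

(b) Condition on $f_0$, with $\|f_0\|_\infty\le\ell$. For each dyadic $T\in[1,2N]$, apply the optimistic rate bound to $V=T\operatorname{conv}(\mathcal D_N)$, with $b_0=(T+\ell)^2$ and $t=\ell^2$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. So Lemma 3(d), with $Lv=N^{-1/2}(v(x_j))_j$, gives $\mathfrak R\lesssim T/\sqrt N$. By (5), a function with $\|f\|_{\mathbf h}\le T$ is uniformly within $T\sqrt\delta$ of $V$. Use the smallest admissible $T$.

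(c) For $w:\Omega\to[0,1]$ we have $e^{-w}\le1-w/2$, and so
$$\mathbb E\exp\Big(\frac N2\int w-\sum_jw(x_j)\Big)\le1.$$
Apply Markov's inequality to $w=\min\{1,(f-f')^2\}$ for each pair in the net. The bound extends to all pairs because $z\mapsto\min(1,z^2)$ is 2-Lipschitz. ∎

## Appendix C. A Lower Bound on the Marginal Likelihood

Put $B_*=N\omega^{-2s}$. From (3),

$$
B_*\ge N^{(D+1)\gamma}\ge\omega^{D+1},\qquad\text{and if }\omega>1:\quad H\ge\omega^{D-1},\quad H\omega^{D+2-2s}\le B_*^2. \tag{7}
$$

**Lemma 6.** *W.h.p., $p(y)\ge p_0\exp(-\ell^CB_*)$.*

*Proof.* We use the scales $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le\omega/\ell^5$. There are at most $2\ell$ of them. If there are none, then $\omega\lesssim1$ and all sums over scales below are empty. The block of scale $\lambda$ consists of the frequencies with $\lambda/2<|k|_\infty\le\lambda$. We add $k=0$ to the first block.

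*Step 1: few directions suffice.* Write each $k$ in block $\lambda$ as $k=\nu_ka_k$, where $|\nu_k|\le\lambda$ and $a_k$ lies on one of the $D$ faces $\{a:a_b=1,\ |a|_\infty\le1\}$. On each face, place a tensor grid with $J=\lambda d$ Chebyshev nodes per free coordinate. The union $A_\lambda$ of these grids has $n_\lambda=D(\lambda d)^{D-1}$ points.

Interpolate $a\mapsto e^{2\pi i\nu_ka\cdot x}$ on the face containing $a_k$. In each coordinate, the error is at most $2(2\pi\lambda)^J/J!$ and the Lebesgue constant is $O(\log J)$. We obtain real weights $w_{ka}$ such that, uniformly on $\Omega$,
$$e_k(x)=\sum_{a\in A_\lambda}w_{ka}\operatorname{cas}(2\pi\nu_ka\cdot x)+\text{negligible},\qquad\sum_a|w_{ka}|\lesssim1.$$

*Step 2: outer functions.* Let $\xi_k=2\pi\nu_k/\lambda\in[-2\pi,2\pi]$, and set
$$G_k(z)=\frac{e^{\xi_k^2/2}}{\sqrt{2\pi}}\int_{|t|\le D\lambda+\ell}\kappa(z-t)\operatorname{cas}(\xi_kt)\,dt.$$
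Then $\|G_k\|_\kappa^2\le C(\lambda+\ell)$. For $|z|\le D\lambda$, the difference $G_k(z)-\operatorname{cas}(\xi_kz)$ is negligible. Define
$$g_{\lambda a}=\sum_{k\text{ in block }\lambda}\tau_k\theta_kw_{ka}G_k,\qquad f^\circ(x)=\sum_\lambda\sum_{a\in A_\lambda}g_{\lambda a}(\lambda a\cdot x).$$
The variances $\tau_k^2$ sum to $O(\lambda^{-2s})$ over block $\lambda$, and to $\lesssim\omega^{-2s}$ outside all blocks. Therefore

$$
\sum_a\|g_{\lambda a}\|_\kappa^2\lesssim\lambda^{1-2s},\qquad|f^\circ-f_0|_X^2\lesssim B_* \tag{8}
$$

hold in expectation given the inputs. The left sides are nonnegative Gaussian quadratic forms, so (8) also holds w.h.p. Since $f^\circ-f_0$ is independent of the noise, w.h.p. we also have $|(\varepsilon,f^\circ-f_0)_X|\lesssim\sqrt{B_*}$ and $|\varepsilon|\le2\sqrt N$.

*Step 3: allocating units.* To each pair $(\lambda,a)$, assign
$$r_\lambda=\Big\lfloor\frac{\min(H,B_*/\lambda^2)}{\ell^2n_\lambda}\Big\rfloor$$
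distinct units. By (7), the numerator is at least $\omega^{D-1}$. Since $\lambda\le\omega/\ell^5$, the denominator is at most $\omega^{D-1}$. Thus $r_\lambda\ge1$. At most $H$ units are assigned, and the sum of $\lambda^2$ over them is at most $B_*$.

Let $\mathcal A$ be the set of hidden layers in which each assigned unit satisfies $S(h_i-\lambda a\cdot z)\le N^{-2}$, and at most $\delta H$ other units have slope above $\ell$. The second condition has probability at least $1-\delta$, by Markov's inequality. Lemma 2(b) and independence give $-\log\Pi(\mathcal A)\lesssim B_*$.

Assigned units have slope at most $5D\lambda$, so $\mathcal A\subset\mathcal G(25D^2B_*)$. By Lemma 4(b), the log determinant in (6) is $\lesssim B_*$ on $\mathcal A$.

*Step 4: the fit.* For $\mathbf h\in\mathcal A$, let $f=\sum r_\lambda^{-1}g_{\lambda a}\circ h_i$, summed over the assigned units. By (7), (8) and $D+2-2s>0$,
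$$
\|f\|_{\mathbf h}^2\le\sum_\lambda\frac H{r_\lambda}\sum_a\|g_{\lambda a}\|_\kappa^2\lesssim\sum_\lambda\max\Big\{\lambda^{D-2s},\frac{H\lambda^{D+2-2s}}{B_*}\Big\}\lesssim B_*.
$$
By Cauchy–Schwarz, the same estimate gives $\sum_{\lambda,a}\|g_{\lambda a}\|_\kappa\lesssim\sqrt{B_*}$. Hence $\|f-f^\circ\|_\infty\lesssim N^{-2}\sqrt{B_*}\le N^{-3/2}$.

Substituting this $f$ into (6) shows that, w.h.p., $p(y\mid\mathbf h)\ge p_0\exp(-\ell^CB_*)$ for all $\mathbf h\in\mathcal A$. Integrating over $\mathcal A$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

**Upper bounds.** By Lemma 6, there is $B_0=\ell^CB_*$ such that the event $\mathcal E=\{p(y)\ge p_0e^{-B_0}\}$ holds w.h.p. For each fixed $\mathbf h$, the ratio $p(y\mid\mathbf h)/p_0$ has mean one over the noise. So a posterior draw satisfies
$$\Pr\big(\mathcal E,\ \mathbf h\notin\mathcal G(\ell B_0)\big)\le e^{B_0}\,\Pi\big(\mathcal G(\ell B_0)^c\big),$$
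which is negligible by Lemma 2(a). On $\mathcal E$, the set $\{\mathbf h:p(y\mid\mathbf h)<p_0e^{-2B_0}\}$ has posterior mass at most $e^{-B_0}$. Thus, w.h.p.,
$$\mathbf h\in\mathcal G(\ell B_0),\qquad\log\frac{p_0}{p(y\mid\mathbf h)}\le2B_0,\qquad\|\hat f_{\mathbf h}\|_{\mathbf h}\le|y|\le N.$$

We apply Lemma 5 with budget $\ell B_0$. By (7),

$$
R=(\ell B_0)^{D/(D+1)}\lesssim N^{-\gamma}B_*. \tag{9}
$$

Let $U=|\hat f_{\mathbf h}-f_0|_X^2+\|\hat f_{\mathbf h}\|_{\mathbf h}^2$. Equation (6) and Lemma 5(a) give $U\le4B_0+\ell^C\sqrt R(\sqrt U+1)$. Solving for $U$ and using Lemma 5(a) and (b), we find that w.h.p.

$$
U\lesssim B_*,\qquad|(\varepsilon,\hat f_{\mathbf h}-f_0)_X|\lesssim N^{-\gamma/2}B_*,\qquad\|\hat f_{\mathbf h}-f_0\|_2^2\lesssim\omega^{-2s}. \tag{10}
$$

In particular, there is a deterministic $B=\ell^{C_1}B_*$ such that $\hat f_{\mathbf h}\in\mathcal F:=\mathcal F(B,\sqrt B)$ w.h.p.

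**The class $\mathcal F$ has small entropy just above frequency $\omega$.** Take $\Lambda=\lceil\ell^{C_3}\omega\rceil$ and $\lambda=\Lambda/\ell^{C_2}$, with constants $C_3>C_2+1>1$ chosen below. For large $N$ we have $\ell^2\le M\le N$ and $\ell\le\lambda\le N$. Put $\tau=\min_{|k|_\infty\le\Lambda}\tau_k$ and
$$t=\tau\sqrt M/4\ge c\Lambda^{-s}\ge1/N.$$
Lemma 4(c) gives
$$
\operatorname{Ent}_2(P\mathcal F,t)\le\ell^C\Big(\ell^{-C_2D}\Lambda^D+\ell^{2C_2}\min\Big\{H\Lambda,\ \frac{B_*}\Lambda,\ \frac{B_*^2\Lambda^{2s-2}}H\Big\}\Big),
$$
where $C$ does not depend on $C_2$ or $C_3$. By (3), at least one of the following cases holds.

1. $\omega\ge H^{1/(D-1)}$. Then $H\Lambda\le\Lambda^D(\omega/\Lambda)^{D-1}$.
2. $\omega\ge N^\gamma$. Then $B_*\le\omega^{D+1}$, so $B_*/\Lambda\le\Lambda^D(\omega/\Lambda)^{D+1}$.
3. $\omega\ge(N^2/H)^{1/(2s+D+2)}$. Then $B_*^2/H\le\omega^{D+2-2s}$, so $B_*^2\Lambda^{2s-2}/H\le\Lambda^D(\omega/\Lambda)^{D+2-2s}$.

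All three exponents of $\omega/\Lambda$ are positive, and $\omega/\Lambda\le\ell^{-C_3}$. Choosing first $C_2$ and then $C_3$ large enough gives $\operatorname{Ent}_2(P\mathcal F,t)\le M/64$.

**The target is far from $\mathcal F$.** In distribution, $Pf_0=u+u'$, where $u=\tau\sum_{|k|_\infty\le\Lambda}Z_ke_k$ and $u'$ is independent of $u$. Since $e_k^2+e_{-k}^2=2$, each $u(x)$ has variance $\tau^2M$. For any fixed $v$, symmetry of $u$ gives
$$\mathbb E\|u-v\|_1\ge\mathbb E\|u\|_1=\sqrt{2/\pi}\,\tau\sqrt M\ge3t.$$
The map $Z\mapsto\|u-v\|_1$ is $\tau$-Lipschitz. Conditioning on $u'$, we get
$$\Pr\big(\|Pf_0-v\|_1\le2t\big)\le e^{-M/32}.$$
Now take a union bound over an $L^2$ net of $P\mathcal F$ of radius $t$. Except with the negligible probability $e^{-M/64}$, every $f\in\mathcal F$ satisfies $\|P(f-f_0)\|_1\ge t$.

The operator $P$ is periodic convolution with a product of Dirichlet kernels, so its norm on $L^1$ is at most $(C\log(2+\Lambda))^D\lesssim1$. We conclude that $\|\hat f_{\mathbf h}-f_0\|_1\gtrsim\omega^{-s}$ w.h.p.

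**Kernel fit.** The last bound and Lemma 5(b) give $U\gtrsim B_*$. In (6), the log determinant is nonnegative, and by (10) the noise term is $\lesssim N^{-\gamma/2}B_*$. Hence $\log(p_0/p(y\mid\mathbf h))\gtrsim B_*$ w.h.p. ∎

## Appendix E. Proofs of Theorems 3 and 1

**Proof of Theorem 3.** Differentiating the posterior gives $\partial\bar f(x_j)/\partial y_j=\operatorname{Var}(f(x_j)\mid\mathrm{data})$. Both $\bar f(x_j)$ and this derivative grow at most polynomially in $y$. Gaussian integration by parts and (10) therefore give
$$
\mathbb E|f-\bar f|_X^2=\mathbb E(\varepsilon,\bar f-f_0)_X=\mathbb E(\varepsilon,\hat f_{\mathbf h}-f_0)_X\lesssim N^{-\gamma/2}B_*.
$$

Let $\mathbf h'$ be a second, conditionally independent posterior draw, and put $\Delta=\hat f_{\mathbf h}-\hat f_{\mathbf h'}$. By the law of total variance, $\mathbb E|\Delta|_X^2\le2\mathbb E|f-\bar f|_X^2$. Lemma 5(c) and (9) then give
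$$\mathbb E\int\min(1,\Delta^2)\lesssim N^{-\gamma/2}\omega^{-2s}.$$
Since $|\Delta|\le(1+|\Delta|)\min(1,|\Delta|)$, we have
$$\|\Delta\|_1\le(1+\|\Delta\|_2)\Big(\int\min(1,\Delta^2)\Big)^{1/2}.$$
By (10), $\|\Delta\|_2\lesssim1$ w.h.p. Jensen's inequality now yields

$$
\mathbb E\|\hat f_{\mathbf h}-\bar f\|_1\le\mathbb E\|\Delta\|_1\lesssim N^{-\gamma/4}\omega^{-s}. \tag{11}
$$

Given $\mathbf h$ and the data, $f-\hat f_{\mathbf h}$ is a centered GP whose squared RKHS norm is $\|v\|_{\mathbf h}^2+|v|_X^2$. By Lemma 5(b) with $u=0$, its covariance operator on $L^2$ has norm $\lesssim1/N$ w.h.p. This operator is also dominated by that of $K_{\mathbf h}$. By Lemma 4(b), its trace is $\lesssim\sum_j\min(1/N,\rho_j)\lesssim R/N$. Thus

$$
\mathbb E\|f-\hat f_{\mathbf h}\|_2^2\lesssim N^{-\gamma}\omega^{-2s}. \tag{12}
$$

Together, (11) and (12) prove the inequality in the theorem.

The credible radius at level $1-\alpha$ is at most $\alpha^{-1}\mathbb E[\|f-\bar f\|_1\mid\mathrm{data}]$. By Markov's inequality, both this radius and $\|\hat f_{\mathbf h}-\bar f\|_1$ are at most $N^{-\gamma/8}\omega^{-s}$ with probability tending to one, uniformly in $H$. Theorem 2 gives $\|\hat f_{\mathbf h}-f_0\|_1\gtrsim\omega^{-s}$, so $f_0$ then lies outside the ball. ∎

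**Proof of Theorem 1.** Let $v=\bar f-f_0$. Jensen's inequality and (10) give $\mathbb E\|v\|_2^2\lesssim\omega^{-2s}$. Theorem 2 and (11) give
$$\big(\mathbb E\|v\|_2^2\big)^{1/2}\ge\mathbb E\|v\|_1\ge\mathbb E\|\hat f_{\mathbf h}-f_0\|_1-\mathbb E\|\hat f_{\mathbf h}-\bar f\|_1\gtrsim\omega^{-s}.$$
This proves the first claim.

The log likelihood deficit is the expected Kullback–Leibler divergence from the true law of $y^*$ to its predictive law. By convexity it is at most $\frac12\mathbb E\|f-f_0\|_2^2$, which is $\lesssim\omega^{-2s}$ by (10) and (12).

For the lower bound, consider the event $\{y^*>f_0(x^*)\}$. It has probability $1/2$ under the true law. Under the predictive law, its probability is the posterior mean of $\Phi(f(x^*)-f_0(x^*))$, where $\Phi$ is the normal distribution function. The function $\Phi$ is 1-Lipschitz and satisfies $|\Phi(z)-\frac12|\ge c\min(1,|z|)$. So the expected total variation distance between the two laws is at least
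$$c\,\mathbb E\int\min(1,|v|)-\mathbb E\|f-\bar f\|_1.$$
By Cauchy–Schwarz,
$$\mathbb E\int\min(1,|v|)\ge\frac{(\mathbb E\|v\|_1)^2}{\mathbb E\|v\|_1+\mathbb E\|v\|_2^2}\gtrsim\omega^{-s}.$$
The subtracted term is polynomially smaller, by Theorem 3. The inequalities of Pinsker and Jensen now show that the deficit is $\gtrsim\omega^{-2s}$. ∎

## Appendix F. Smoother Targets

The assumption $s<1+D/2$ was used in two places. Suppose instead that $s\ge1+D/2$ and $H\le N^{(2D+2)\gamma}$.

In Step 4 of Lemma 6, we now have $H\lambda^{D+2-2s}\le H\le B_*^2$ by (7), so the same bound holds.

In Appx. D, we have $(N^2/H)^{1/(2s+D+2)}\ge N^{4s\gamma/(2s+D+2)}\ge N^\gamma$, so Case 1 or Case 2 always applies.

Theorems 1–3 therefore hold for these widths as well.
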